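# A Log-Log Law for Hard Bandwidth Limits in Linear-Quadratic Consensus Games with Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents playing a linear-quadratic consensus game while a Base Station (BS) decides which of them to update in each slot. A hard limit on updates per slot is usually handled by relaxing it to an average rate $\alpha N$. For weighted age of information, this relaxation is known to become exact as $N\to\infty$. We determine the order of its worst-case price when the agents share a common noise and the BS minimizes their equilibrium cost. We assume a common consensus weight, stabilizable plants, announced schedules that are independent of the noise, and error-free packets that bring an agent up to date on its own noise and the common noise. We first show that any average-rate schedule can be converted into one with hard limit $O\big(\alpha N(\ln\ln(1/\alpha)+1/\epsilon)\big)$, at a cost at most $(1+\epsilon)N/(N-1)$ times larger. We then show that this order is optimal for small $\alpha$ and $\alpha\le\epsilon\le1$. In particular, there are games with stable plants and $\lceil1/\alpha\rceil$ types in which a hard limit $(1-o(1))\ln\ln(1/\alpha)$ times the average rate loses an arbitrarily large factor in cost, however large $N$ is. Thus no universal constant factor of extra bandwidth justifies the relaxation. Two examples show that a gap is already present at moderate bandwidth ratios.

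## I. Introduction

When many control loops share a wireless downlink, only some of them can be updated in a given slot. The standard design method, due to Whittle [1], [2], imposes this limit only on average and then repairs the resulting schedule. Aggarwal, Zaman, Bastopcu and Başar [3] brought the method to large population consensus games. Their BS minimizes a weighted age of information (WAoI), and they show, under a bound on the plant matrices, that the repair costs $O(1/\sqrt N)$.

In the analysis of [3], the agents' noises are independent. The limiting population average is then deterministic, and the value of updating one agent does not depend on who else is updated. This changes when a disturbance acts on all agents at once, as wind does on a formation. An agent that learns of the disturbance early cannot react without leaving the group. The scheduling cost is no longer a sum over agents, and a good relaxed schedule may update large groups in bursts.

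In this paper, we ask how much bandwidth a BS needs in order to do without such bursts. In the worst case, the answer exceeds the average rate $\alpha N$ by a factor of order $\ln\ln(1/\alpha)$.

**Related Literature:** The framework of [3] was extended to erasure channels in [4], again with a scheduling cost that is a sum over agents. Age-based scheduling for monitoring correlated sources is studied in [5], and fresh local information is compared with stale global information in [6]. In economics, Hellwig and Veldkamp [7] showed that agents who wish to coordinate their actions also wish to coordinate their information, building on the coordination model of [8] and the staggered updating model of [9]. That effect drives our first example. These works do not quantify the bandwidth that separates a hard limit from an average one.

Our equilibrium analysis uses standard ideas from potential games [10], team theory [11] and control with delayed information [12]. The core of our problem turns out to be related to video broadcasting. About $\ln T$ channels are sufficient [13] and necessary [14] to let viewers who arrive at arbitrary times watch a $T$-frame film from its first frame. We need a variant in which a viewer may start at any frame of a prescribed dense set. Our converse iterates the harmonic counting argument behind [14] over many scales. Our construction is related in spirit to the "go with the winners" method [15], and it uses the classical rising-sun and Vitali covering arguments.

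**Contribution:** Under Assumption 1 below, we prove the following.

- Multiplying the bandwidth by $O(\ln\ln(1/\alpha)+1/\epsilon)$ lets a hard-limited BS match any relaxed schedule within a factor $(1+\epsilon)N/(N-1)$ in cost (Theorem 1). The hidden constant is universal. The plants may be unstable and all different.
- If the multiplier is at most $\ln\ln(1/\alpha)-3\ln\ln\ln(1/\alpha)$ and $\alpha$ is small, then no finite cost ratio holds for all games, even as $N\to\infty$ (Theorem 2). The games used have $\lceil1/\alpha\rceil$ types and a state dimension that grows with $1/\alpha$.
- The worst-case multiplier is $\Theta(\ln\ln(1/\alpha)+1/\epsilon)$ for small $\alpha$ and $\alpha\le\epsilon\le1$ (Theorem 3).

These results concern the equilibrium cost under common noise, so they do not contradict the WAoI result of [3].

**Organization:** Section II formulates the problem. Section III expresses the equilibrium cost through the agents' waiting times. Section IV constructs the hard-limited schedule, and Section V proves the converse. Section VI gives examples, and Section VII concludes.

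**Notations:** We write $[N]=\{1,\dots,N\}$ and $\|x\|_Q^2=x^\top Qx$. The symbol $|\cdot|$ denotes the size of a finite set or the length of a real interval. Vectors are compared coordinatewise, and $d\wedge T$ has coordinates $\min(d_i,T)$. A dyadic interval is a set of integers of the form $[a2^j,(a+1)2^j)$ with integers $a,j\ge0$.

## II. System Model and Problem Formulation

### A. Consensus Problem

There are $N\ge2$ agents, with dynamics
$$X^i[k+1]=A_iX^i[k]+B_iU^i[k]+D_iW^0[k]+W^i[k],\qquad X^i[0]=0. \tag{1}$$
Here $W^0$ is the common noise and $W^i$ is the private noise of agent $i$. All noise vectors are independent, zero-mean and Gaussian. Their covariances are constant in time and may be singular.

Let $\bar X[k]=\frac1N\sum_jX^j[k]$. Over a horizon $H$, agent $i$ minimizes
$$J_i^H=\mathbb E\sum_{k=0}^{H}\Big(\|X^i[k]-\bar X[k]\|_Q^2+\|X^i[k]\|_{M_i}^2+\|U^i[k]\|_{R_i}^2\Big). \tag{2}$$
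The running cost is that of [3], with a common weight $Q$ and an optional local term. The *type* of an agent consists of its matrices and its private noise covariance.

A *schedule* $\Omega$ lists the set $\Omega[k]\subseteq[N]$ of agents updated in each slot $k\ge0$.

**Assumption 1.**

1. Each pair $(A_i,B_i)$ is stabilizable, $Q\ge0$, $M_i\ge0$ and $R_i>0$.
2. The schedule may be random, but it is independent of the noises and is announced in advance.
3. Packets arrive without error or delay. A packet to agent $i$ in slot $k$ reveals $W^0[l]$ and $W^i[l]$ for all $l<k$.

Part 2 covers scheduling rules based on ages, provided their randomization is public. Part 3 says that a packet reports the agent's own trajectory and the common disturbance since its previous update. As in [3], bandwidth is the number of agents addressed per slot. A control $U^i[k]$ may be any square-integrable function of what agent $i$ has received by slot $k$.

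### B. Centralized Scheduling Problem

Proposition 1 shows that the game has a unique Nash equilibrium for each schedule and horizon. Evaluating (2) at that equilibrium, we define the cost of the BS as
$$J(\Omega)=\limsup_{H\to\infty}\frac1{NH}\,\mathbb E\sum_{i=1}^NJ_i^H .$$

**Problem 1 (Hard limit).** Find $J^{\rm hard}(R_d)=\inf J(\Omega)$ subject to $|\Omega[k]|\le R_d$ for all $k$.

**Problem 2 (Relaxed limit).** Find $J^{\rm soft}(R_s)=\inf J(\Omega)$ subject to
$$\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{k=0}^H|\Omega[k]|\le R_s .$$

To compare the two problems for large $N$, we fix the types and let the number of agents grow. A *population* is a finite list of types $\theta$ with positive integer weights $w_\theta$. For each integer $m$ with $N=m\sum_\theta w_\theta\ge2$, it defines a game with $mw_\theta$ agents of type $\theta$.

**Definition 1.** The *bandwidth overhead* $c^*(\alpha,\epsilon)$ is the infimum of all $c>0$ such that, for every population,
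$$J^{\rm hard}(c\alpha N)\le(1+\epsilon)J^{\rm soft}(\alpha N)\quad\text{for all sufficiently large }N.$$

## III. Equilibrium Analysis

For $s\ge1$, define the *waiting time* of agent $i$ by
$$d_i[s]=\inf\{k\ge s:\ i\in\Omega[k]\}-s .$$
This is the forward-looking counterpart of the age of information. The noise drawn at time $s-1$ enters the states in slot $s$, and agent $i$ learns its part of that noise $d_i[s]$ slots later.

We will use the running potential
$$\phi=\frac1N\sum_{i=1}^N\Big(\big(1-\tfrac1N\big)\|X^i-\bar X\|_Q^2+\|X^i\|_{M_i}^2+\|U^i\|_{R_i}^2\Big). \tag{3}$$

Consider an auxiliary problem with a single noise draw. At lag $0$, agent $i$ has state $D_iW^0+W^i$, and no further noise arrives. Its controls must vanish at lags below $d_i$ and are linear in $(W^0,W^i)$ from then on. Let $V_h(d)$ be the least expected sum of $\phi$ over lags $0,\dots,h$.

Since $\phi\ge0$, the value $V_h(d)$ is nondecreasing in $h$. It is also nondecreasing in $d$, because a longer wait leaves fewer admissible controls. Put $V(d)=\lim_hV_h(d)$. This limit is finite when $d$ is finite, since agent $i$ can apply a stabilizing feedback from lag $d_i$ onward.

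**Proposition 1.** *Under Assumption 1, for each realized schedule and each $H$, the game has a unique Nash equilibrium. It is linear in the noises and satisfies*
$$\sum_{s=1}^HV_{H-s}(d[s])\ \le\ \frac1N\sum_{i=1}^NJ_i^H\ \le\ \frac N{N-1}\sum_{s=1}^HV_{H-s}(d[s]). \tag{4}$$

*Proof.* Let $\bar X^{-i}$ be the average state of the agents other than $i$. Then
$$\big(1-\tfrac1N\big)\sum_j\|X^j-\bar X\|_Q^2=\|X^i-\bar X\|_Q^2+\big(1-\tfrac1N\big)\sum_{j\ne i}\|X^j-\bar X^{-i}\|_Q^2 .$$
A deviation by agent $i$ changes neither the information nor the states of the others. It therefore changes $J_i^H$ and $N\Phi$ by the same amount, where $\Phi=\mathbb E\sum_{k=0}^H\phi[k]$.

The functional $\Phi$ is a continuous, strongly convex quadratic on a product of closed subspaces of $L^2$. A profile is a Nash equilibrium exactly when all partial gradients of $\Phi$ vanish, that is, when it is the unique minimizer of $\Phi$.

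Split each control into its projections on the linear spans of the noises drawn at times $0,\dots,H-1$, and a remainder orthogonal to all these spans. By independence, the projections involve only noises that the agent already knows. By linearity of (1) and orthogonality, $\Phi$ splits into one term for each noise time and one term for the remainders.

The last term is minimized by zero remainders. The term for time $s-1$ is the auxiliary problem with $d=d[s]$ and $h=H-s$. Hence $\min\Phi=\sum_sV_{H-s}(d[s])$. Comparing (2) with (3) gives (4). ∎

Thus the cost depends on the whole vector of waiting times. If a burst is spread over several slots, this vector takes values that the relaxed schedule may never have visited, and $V$ can be very large there. The next section avoids such values.

## IV. Scheduling with a Hard Bandwidth Limit

We first remove the bursts in a way that protects most slots. We then replay pieces of the resulting schedule so that every slot is at least as good as some protected slot of low cost.

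### A. Smoothing a Relaxed Schedule

Fix positive integers $T$ and $\beta$. Call a slot $g\ge1$ *$\beta$-calm* if
$$\sum_{k=g}^{g+x-1}|\Omega[k]|\le\beta x\qquad\text{for }x=1,\dots,T.$$

**Lemma 1.** *For every realized schedule $\Omega$, the following hold.*

1. *At most $\beta^{-1}\sum_{k=1}^{H+T}|\Omega[k]|$ of the slots $1,\dots,H$ are not $\beta$-calm.*
2. *There is a schedule $\Omega^\beta$ with at most $\beta$ updates per slot whose waiting times satisfy $d_i^\beta[g]\le d_i[g]$ whenever $g$ is $\beta$-calm and $d_i[g]<T$.*

*Proof.* At the first slot that is not calm, select an interval that violates the calmness condition. Repeat at the first non-calm slot after that interval, and so on. The selected intervals are disjoint, cover the non-calm slots, and carry more than $\beta$ updates per slot on average. This proves part 1.

For part 2, let the *segment* of a calm slot $g$ run from $g$ to just before the next calm slot, cut to at most $T$ slots. List the updates of the segment in time order and send them $\beta$ per slot, starting at $g$. By calmness, no update is sent later than it was originally. Each therefore stays in its segment. Discard the updates that lie in no segment.

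Suppose $g$ is calm and $k=g+d_i[g]<g+T$. Then $k$ lies in the segment of the last calm slot $g'\le k$, and $g'\ge g$. So agent $i$ is updated in $[g',k]\subseteq[g,k]$. ∎

### B. Replaying a Schedule

Think of the slots of a smoothed schedule as the frames of a film. We want a viewer who arrives at any time $t$ to start at some frame $\sigma(t)$ of a prescribed set $G$ and to receive each of the next frames before it is due.

**Proposition 2.** *Let $T=2^L$ with $L\ge1$, and let $G\subseteq\{0,\dots,T-1\}$ satisfy $|G|\ge T/4$. Put*
$$\Lambda=6\ln(64L)+12,\qquad K=\lceil5440\Lambda\rceil .$$
*There are a map $\sigma:\mathbb Z\to G$ and sets $F_t$ of at most $K$ nonnegative integers with the following property. Whenever $0\le u-\sigma(t)<T$, we have $u\in F_{t'}$ for some $t'$ in the window*
$$\mathcal W(t,u)=\{t,\dots,t+u-\sigma(t)\}.$$

We construct $\sigma$, prove two lemmas about it, and then construct the sets $F_t$.

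*Pruning.* For $j=1,\dots,L$ in turn, delete all points of $G$ from every dyadic interval of length $2^j$ in which the current density of $G$ is below $1/(8L)$. Each stage deletes fewer than $T/(8L)$ points, so the remaining set is nonempty. Stages after the $j$-th either empty an interval of length $2^j$ or leave it unchanged. Writing $G$ for the remaining set and $\mu(I)=|G\cap I|$, we obtain
$$\mu(I)\ge\frac{|I|}{8L}\quad\text{for every dyadic }I\subseteq[0,T)\text{ that meets }G. \tag{5}$$

*The tree.* A *node* is a pair $(P,I)$, where $P$ is a half-open real interval of time and $I$ is a dyadic interval of frames that meets $G$. Its *speed* is $\lambda=|I|/|P|$. The roots are the nodes $\big([jT/4,(j+1)T/4),[0,T)\big)$ for $j\in\mathbb Z$.

A node with $|I|=1$ is a leaf. Otherwise, let $I_1,I_2$ be the left and right halves of $I$, and put $q=\min_j\mu(I_j)/\mu(I)$. The children are given by one of three rules.

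- **Replay**, if $\lambda<4$. Cut $P$ into two equal halves and pair each of them with all of $I$.
- **Split**, if $\lambda\ge4$ and $q\ge\lambda/32$. Cut $P$ into a left part $P_1$ and a right part $P_2$ with $|P_j|=|P|\mu(I_j)/\mu(I)$. The children are $(P_1,I_1)$ and $(P_2,I_2)$.
- **Discard**, if $\lambda\ge4$ and $q<\lambda/32$. The only child pairs $P$ with the half of $I$ that has larger $\mu$.

A replay doubles the speed and a discard halves it. A split gives speeds $\lambda/(2q)$ and $\lambda/(2(1-q))$, and it has $q\ge1/8$. By induction from the root speed $4$,
$$2\le\lambda\le16\ \text{ at every node},\qquad |P'|\ge|P|/8\ \text{ for every child }(P',I'). \tag{6}$$
A replay is never followed directly by another replay, so the depth is at most $2L$. For an integer $t$, let $\sigma(t)\in G$ be the frame of the leaf whose time interval contains $t$.

**Lemma 2.** *For every node $(P,I)$, the time intervals of the replay nodes in its subtree, including the node itself, have total length at most $\Lambda|P|$.*

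*Proof.* Assign to each node the number
$$\Psi=\ln\frac{|P|}{\mu(I)}+\frac\lambda8 .$$
By (5) and (6), $1/16\le|P|/\mu(I)\le4L$. So all values of $\Psi$ lie in an interval of length $\ln(64L)+2=\Lambda/6$.

Compare $\Psi$ at a node with its average over the children, weighted by the lengths of their time intervals.

- A split preserves $|P|/\mu(I)$ and the average speed. The change is zero.
- A discard gives a change of $-\ln(1-q)-\lambda/16\le2q-\lambda/16<0$.
- A replay gives a change of $-\ln2+\lambda/8<-1/6$.

Multiply each change by the length of the node's time interval and sum over the subtree. The sum telescopes, so it is at least $-\Lambda|P|/6$. It is also at most $-1/6$ times the total length of the replay nodes. ∎

Disjoint windows of one frame require separate broadcasts of that frame. The next lemma shows that such windows are not too numerous in any stretch of time.

**Lemma 3.** *Let $\mathcal S$ be an interval of $y$ slots. Let $n_{\mathcal S}(u)$ be the largest number of pairwise disjoint windows $\mathcal W(\cdot,u)$ contained in $\mathcal S$. Then*
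$$\sum_un_{\mathcal S}(u)\le272\Lambda y .$$

*Proof.* For a node $\nu=(P,I)$ with $I=[a,b)$, let $n(\nu,u)$ be the largest number of disjoint windows $\mathcal W(t,u)$ with $t\in P$. Put
$$n(\nu)=\sum_{u=a}^{b+|I|-1}n(\nu,u).$$

**Step 1:** We show by induction from the leaves that
$$n(\nu)\le2|I|+4\sum|I'|+2|P\cap\mathbb Z|, \tag{7}$$
where the sum is over the replay nodes $(P',I')$ in the subtree of $\nu$.

Descend from $\nu$, stopping at the first replay node or leaf on each branch, which may be $\nu$ itself. This gives nodes $\nu_j=(P_j,I_j)$. Their time intervals $P_j=[x_j,x_{j+1})$ partition $P$. Their frame intervals $I_j=[a_j,b_j)$ are disjoint and appear in the same order.

Fix $u$, and call $\nu_j$ *far* if $u\ge b_j+|I_j|$. If far nodes exist, let $\nu_l$ be the last one. For a far node $\nu_j$ and an integer $t\in P_j$, the bound $\lambda\ge2$ gives
$$0<x_{l+1}-t\le\sum_{r=j}^l|P_r|\le\frac{b_l-a_j}2\le\frac{u-a_j}2\le u-b_j<u-\sigma(t).$$
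Hence all windows of $u$ that start in far nodes contain the slot $\lfloor x_{l+1}\rfloor$. Together they contribute at most one to $n(\nu,u)$.

A node that is not far contributes only if $a_j\le u<b_j+|I_j|$. Summing over $u$ therefore gives
$$n(\nu)\le2|I|+\sum_jn(\nu_j).$$
If $\nu_j$ is a leaf, then $n(\nu_j)\le2|P_j\cap\mathbb Z|$. If it is a replay node, then $n(\nu_j)$ is at most the sum of $n$ over its two children, both of which have frame interval $I_j$. Applying the induction hypothesis to those children proves (7).

Replay nodes have $|I'|<4|P'|$. So (6), (7) and Lemma 2 give, whenever $|P|\ge1/2$,
$$n(\nu)\le(32+16\Lambda+4)|P|\le17\Lambda|P|. \tag{8}$$

**Step 2:** Suppose $y\le T/4$. Descend from the roots to the first nodes with $|P|<8y$. By (6), these nodes have $|P|\ge y$, so at most two of them meet $\mathcal S$. A window inside $\mathcal S$ that starts in such a node $\nu=(P,I)$ has $u-\sigma(t)<y\le|I|$. Its frame $u$ is therefore in the range of the sum defining $n(\nu)$. By (8), the total is at most $2\cdot17\Lambda\cdot8y$.

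If $y>T/4$, use instead the roots that meet $\mathcal S$. Their time intervals have total length at most $3y$, and every window has $u-\sigma(t)<T=|I|$. Again (8) gives the bound. ∎

*Proof of Proposition 2.* For each frame $u$, go through the window sizes $1,\dots,T$ in increasing order. At each size, select a maximal family of windows of $u$ that are disjoint from each other and from those already selected for $u$.

For each selected window $\mathcal W_0$, form the four intervals of $\lceil|\mathcal W_0|/2\rceil$ slots that begin or end at an endpoint of $\mathcal W_0$. Each interval defines a *job*, which is to broadcast $u$ once within that interval.

Every window $\mathcal W$ of $u$ meets a selected window $\mathcal W_0$ with $|\mathcal W_0|\le|\mathcal W|$. It cannot lie strictly inside $\mathcal W_0$, so it contains an endpoint of $\mathcal W_0$. It then contains one of the four intervals. It therefore suffices to perform all jobs.

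Suppose a job's interval lies in an interval $\mathcal S$ of $y$ slots. Its selected window has at most $2y$ slots and an endpoint in $\mathcal S$. So that window lies in the interval of $5y$ slots centered on $\mathcal S$. By Lemma 3, the number of such jobs is at most $4\cdot272\Lambda\cdot5y\le Ky$.

Given any finite set of jobs, apply this bound to each maximal interval in the union of their intervals. This verifies Hall's condition for assigning jobs to slots of capacity $K$. Hall's theorem holds for infinitely many jobs when each has finitely many choices [16], so an assignment exists. Let $F_t$ be the set of frames assigned to slot $t$. ∎

### C. Performance under the Hard Limit

**Theorem 1.** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, and let $R_s=\alpha N\in[1,N]$ and $0<\epsilon\le1$. If*
$$R_d\ge C\,R_s\Big(\ln\ln\frac{16}\alpha+\frac1\epsilon\Big),$$
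*then*
$$J^{\rm hard}(R_d)\le(1+\epsilon)\frac N{N-1}\,J^{\rm soft}(R_s).$$

*Proof.* Let $\Omega$ be feasible for Problem 2, with $J=J(\Omega)<\infty$. Put $L=\max\{1,\lceil\log_2(1/\alpha)\rceil\}$, $T=2^L$ and $f[s]=V(d[s]\wedge T)$. We have $V_h(d)\ge V_h(d\wedge T)$, and $V_h\to V$ uniformly on the finite set $\{0,\dots,T\}^N$. So (4) gives
$$\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{s=1}^Hf[s]\le J. \tag{9}$$

**Step 1:** Put $\beta=\lceil4R_s\rceil$. Call a slot $s$ *good* if it is $\beta$-calm and $f[s]\le2J$.

By Lemma 1, the expected fraction of slots that are not calm has limit superior at most $1/4$. Since $f$ takes finitely many values, there is $\delta>0$ such that $f[s]>2J$ implies $f[s]\ge2J+\delta$. By (9), the expected fraction of these slots has limit superior at most $J/(2J+\delta)<1/2$.

Consequently, some realization $\omega$ of $\Omega$ has a block $\{a,\dots,a+T-1\}$ with at least $T/4$ good slots. Let $G=\{g\in[0,T):a+g\text{ is good in }\omega\}$, and take $\sigma$ and $F_t$ from Proposition 2.

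**Step 2:** Let $\Omega'$ be the slotwise union of three schedules:

1. Round robin with $\lceil R_s\rceil$ updates per slot.
2. The schedule $t\mapsto\bigcup_{u\in F_t}\omega^\beta[a+u]$, where $\omega^\beta$ is given by Lemma 1.
3. The schedule $\Omega^{\beta'}$ given by Lemma 1, with $\beta'=\lceil2R_s/\epsilon\rceil$.

It uses at most $R_s(2+5K+3/\epsilon)$ updates per slot. Since $K=O(\ln\ln(16/\alpha))$, this is at most $R_d$ for a suitable universal $C$.

**Step 3:** Let $d'$ denote the waiting times of $\Omega'$. The first component gives $d'_i[t]<T$ for all $i$ and $t$.

Fix $t$ and put $g=a+\sigma(t)$, which is a good slot of $\omega$. Suppose agent $i$ has waiting time $x<T$ at $g$ under $\omega$. By Lemma 1, $i\in\omega^\beta[g+x']$ for some $0\le x'\le x$. By Proposition 2, frame $\sigma(t)+x'$ is broadcast in $[t,t+x']$, so $d'_i[t]\le x$. Thus $d'[t]$ is at most the waiting vector of $\omega$ at $g$, truncated at $T$. Monotonicity of $V$ yields
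$$V(d'[t])\le2J\qquad\text{for every }t. \tag{10}$$

If $t$ is $\beta'$-calm in $\Omega$, the first and third components give $d'[t]\le d[t]\wedge T$. Hence $V(d'[t])\le f[t]$. The other slots have expected upper density at most $\epsilon/2$, and for them we use (10). By (4) and (9),
$$J(\Omega')\le\frac N{N-1}\Big(J+\frac\epsilon2\cdot2J\Big).$$
Taking the infimum over $\Omega$ proves the theorem. ∎

**Remark 1.** Beyond (4), the proof uses only that $V$ is finite and nondecreasing. The double logarithm comes from the pruning step. There are about $\log(1/\alpha)$ time scales, so (5) guarantees a density of order $1/\log(1/\alpha)$, and Lemma 2 pays the logarithm of its reciprocal. The constant $C$ obtained here is large, and we have not optimized it.

## V. Converse Analysis

We first construct games in which the agents can cancel a disturbance in $T$ different ways, each of which requires almost all of them to be informed in time. We then choose the proportions of the types so that a hard-limited BS must sometimes miss all $T$ options.

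### A. Games with Actuation Delays

Let the types be $u\in\{0,\dots,T-1\}$, and write $\langle x\rangle$ for the residue of $x$ modulo $T$. The common noise is scalar with unit variance, and there is no private noise. An agent $i$ of type $u$ has inputs $U_0^i,\dots,U_{T-1}^i$ and state coordinates
$$Y_g^i[k]=U_g^i\big[k-T+\langle u-g\rangle\big]\quad(0\le g<T),\qquad Z[k]=W^0[k-T-1]. \tag{11}$$
Signals at negative times are zero.

These relations are realized by $T$ shift registers of length $T$ and one register for the noise. The type only determines where each input enters its register. Thus all agents have the same nilpotent matrix $A$.

Given $\eta,\rho>0$, put $\kappa=2T/\eta$ and take the running cost
$$\kappa\sum_g(Y_g^i-\bar Y_g)^2+\Big(\sum_gY_g^i-Z\Big)^2+\rho\|U^i\|^2. \tag{12}$$
This cost has the form (2), and part 1 of Assumption 1 holds.

At slot $s$, say that an agent $i$ of type $u$ is *late for $g$* if $d_i[s]>\langle u-g\rangle$. Say that slot $s$ *fails* if, for every $g$, at least $\eta N$ agents are late for $g$.

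**Lemma 4.** *For any weights of the types, the game (11)–(12) has the following properties.*

1. *$J^{\rm soft}(N/T)\le2\rho$.*
2. *If every $T$ consecutive slots of a schedule contain a failed slot, then its cost is at least $1/(2T)$.*

*Proof.* For part 1, update all agents of type $\langle k\rangle$ in slot $k$. The average rate is $N/T$, and an agent of type $u$ has $d_i[s]=\langle u-s\rangle$. In the auxiliary problem, put $g=\langle s\rangle$ and let each agent apply $U_g^i=W^0$ at lag $d_i[s]$, with all other controls zero. Then $Y_g^i=Z$ at all lags, and only the control is charged. So $V(d[s])\le\rho$, and (4) gives part 1.

For part 2, let $s$ be a failed slot. In the auxiliary problem, write $Y_g^i=y_g^iW^0$ at lag $T$, when $Z=W^0$. By (11), every agent that is late for $g$ has $y_g^i=0$. Let $\bar y_g$ be the average of $y_g^i$ over the agents, and put $x=\sum_g\bar y_g$. By the Cauchy–Schwarz inequality, the expected potential at lag $T$ is at least
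$$\frac{\kappa\eta}2\sum_g\bar y_g^2+(x-1)^2\ge x^2+(x-1)^2\ge\frac12 .$$
Thus $V_h(d[s])\ge1/2$ for $h\ge T$, and (4) gives part 2. ∎

### B. Lower Bound on the Bandwidth

**Theorem 2.** *There is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $T=\lceil1/\alpha\rceil$ and $\rho>0$. There is a population with $T$ types and a common nilpotent matrix $A$ such that, at each of its sizes $N$,*
$$J^{\rm soft}(\alpha N)\le2\rho\qquad\text{and}\qquad J^{\rm hard}(c\alpha N)\ge\frac1{2T}$$
*for all $0<c\le\ln\ln(1/\alpha)-3\ln\ln\ln(1/\alpha)$.*

Since $\rho$ is arbitrary, the ratio of the two costs can be made as large as desired.

*Proof.* **Step 1:** We choose the weights. Put
$$b=\Big\lfloor\frac{\ln T}{(\ln\ln T)^2}\Big\rfloor,\qquad n=\lceil2b\ln\ln b\rceil,\qquad\gamma=\frac1{\ln b}.$$
For small $\alpha$ we have $b^n\le\sqrt T$ and $\gamma<1$.

Cut $\{0,\dots,T-1\}$ into consecutive blocks of length $b^n$ and a possibly incomplete last block. Call a type *heavy* if it lies in the incomplete block, or if its base-$b$ digits in positions $0,\dots,n-1$ are all nonzero. The fraction of heavy types is at most
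$$(1-1/b)^n+b^n/T\le(\ln b)^{-2}+T^{-1/2}.$$

Give the heavy types weight $1+\lceil\ln b\rceil$ and the other types weight $1$. With $N=m\sum_uw_u$, we get $\alpha N\le m(1+O(1/\ln b))$. Moreover, $\ln b=\ln\ln T-2\ln\ln\ln T+o(1)$. So for small $\alpha$ and the stated range of $c$,
$$R_d:=c\alpha N\le m(\ln b-3). \tag{13}$$

Use the game (11)–(12) with $\eta=\gamma/\sum_uw_u$, so that $\eta N=\gamma m$. By Lemma 4, it suffices to show that every $b^n$ consecutive slots contain a failed slot under the hard limit $R_d$.

**Step 2:** For each slot $s$ that does not fail, choose $g(s)$ for which fewer than $\gamma m$ agents are late. An agent of type $g(s)$ is late unless it is updated in slot $s$ itself. If $g(s)$ were heavy, that slot would need more than $m\ln b$ updates, contrary to (13). Hence $g(s)$ lies in a complete block and has a zero among its $n$ lowest digits.

We prove the following claim by induction on $j=0,\dots,n$. The case $j=n$ finishes the proof.

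*There are no $b^j$ consecutive non-failed slots $s$ such that each $g(s)$ has a zero among its $j$ lowest digits.*

The case $j=0$ is immediate. Assume the claim for some $j<n$, and suppose that a run of $b^{j+1}$ slots violates it for $j+1$. Put $p=b^j$ and cut the run into $b$ pieces of $p$ slots, numbered $0,\dots,b-1$.

By the induction hypothesis, piece $a$ contains a slot $s_a$ such that $g(s_a)$ has no zero among its $j$ lowest digits. Its digit in position $j$ must therefore be zero.

**Step 3:** Fix $r\in\{1,\dots,b-2\}$. Consider the $p$ types $u$ whose digit in position $j$ is $r$ and whose higher digits agree with those of $g(s_a)$. They exist because $g(s_a)$ lies in a complete block. They contain at least $pm$ agents and satisfy
$$0<u-g(s_a)<(r+1)p .$$
Fewer than $\gamma m$ of these agents are late for $g(s_a)$. So at least $(1-\gamma)pm$ of them are updated during pieces $a,\dots,a+r+1$.

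The run contains $\lfloor b/(r+2)\rfloor$ disjoint groups of $r+2$ consecutive pieces. Each group carries at least $(1-\gamma)pm$ updates to agents whose type has digit $r$ in position $j$. Different values of $r$ concern different agents. Counting all updates in the run gives
$$R_d\,bp\ \ge\ (1-\gamma)pm\sum_{l=3}^b\Big\lfloor\frac bl\Big\rfloor\ \ge\ (1-\gamma)\,pm\,b\,(\ln b-2),$$
where we used $\sum_{l=1}^b1/l\ge\ln b+1/2$. Hence $R_d>m(\ln b-3)$, which contradicts (13). ∎

We can now determine the order of the overhead in both parameters.

**Theorem 3.** *There are universal constants $\alpha_1,C_1,C_2>0$ such that, under Assumption 1, for $0<\alpha\le\alpha_1$ and $\alpha\le\epsilon\le1$,*
$$C_1\Big(\ln\ln\frac1\alpha+\frac1\epsilon\Big)\le c^*(\alpha,\epsilon)\le C_2\Big(\ln\ln\frac1\alpha+\frac1\epsilon\Big).$$

*Proof.* The upper bound follows from Theorem 1 with $\epsilon/2$ in place of $\epsilon$. Theorem 2 with $\rho<1/(8T)$ gives $c^*\ge\frac12\ln\ln(1/\alpha)$ for small $\alpha$. It remains to prove $c^*\ge1/(6\epsilon)$.

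Put $T=\lceil1/\alpha\rceil$ and $\ell=\lceil\epsilon T\rceil$. Then $\ell\le T$ and $\ell\le3\epsilon/\alpha$. Take a single type with scalar coordinates $Y^i[k]=U^i[k-1]$ and $Z[k]=W^0[k-\ell-1]$, unit noise variance, and running cost
$$\kappa(Y^i-\bar Y)^2+(Y^i-Z)^2+\rho(U^i)^2 .$$
An agent can track a noise draw exactly when its waiting time is below $\ell$.

If all agents are updated together once every $T$ slots, this holds in a fraction $\ell/T\ge\epsilon$ of the slots. In those slots $V\le\rho$, and in the others zero control gives $V\le1$. Thus
$$J^{\rm soft}(\alpha N)\le\frac N{N-1}(1-\epsilon+\rho).$$

If $c\le1/(6\epsilon)$, a schedule with hard limit $c\alpha N$ reaches at most $N/2$ agents in any $\ell$ slots. The calculation in Lemma 4 then gives
$$J^{\rm hard}(c\alpha N)\ge\min_x\Big(\frac\kappa4x^2+(x-1)^2\Big)=\frac\kappa{\kappa+4}.$$
Since $(1+\epsilon)(1-\epsilon)<1$, the inequality in Definition 1 is violated for small $\rho$, large $\kappa$ and all large $N$. ∎

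## VI. Examples

Theorem 2 concerns very small $\alpha$. The two calculations below show that the relaxation can also fail at ordinary bandwidth ratios.

**Example 1 (Identical integrators).** Let $X^i[k+1]=X^i[k]+U^i[k]+W^0[k]$ be scalar, with unit noise variance, $Q=\kappa$, $M_i=1$ and $R_i=\rho$. Let $\alpha=1/T$, where $T$ divides $N$.

The relaxed BS can update everyone once every $T$ slots. The common waiting time $d$ is then uniform on $\{0,\dots,T-1\}$, and cancelling each noise draw as soon as it is known costs $d+1+\rho$. Hence
$$\limsup_{N\to\infty}J^{\rm soft}(\alpha N)\le\frac{T+1}2+\rho .$$

Under the hard limit $\alpha N$, at least a fraction $z=1-l/T$ of the agents cannot have moved by lag $l<T$. Put $\kappa'=(1-1/N)\kappa$. By convexity, the potential at that lag is smallest when the other agents share one state. It is therefore at least
$$\min_x\big[z+(1-z)x^2+\kappa'z(1-z)(1-x)^2\big]=\frac{(1+\kappa')z}{1+\kappa'z}.$$
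Summing over the lags gives
$$\liminf_{N\to\infty}J^{\rm hard}(\alpha N)\ge\sum_{j=1}^T\frac{(1+\kappa)j}{T+\kappa j}.$$
For $T=10$, $\kappa=4$ and $\rho=0.1$, the two bounds are $5.6$ and about $7.93$. A gap of more than $41\%$ thus remains in the infinite population limit.

**Example 2 (Two types at $\alpha=1/2$).** Take the game (11)–(12) with $T=2$, with $2N/3$ agents of type $0$ and $N/3$ agents of type $1$. Let $R_d\le(2/3-2\eta)N$.

At every slot, at least $\eta N$ agents of type $0$ are late for $g=0$. So a slot $s$ can avoid failure only through $g=1$. This requires more than $(1/3-\eta)N$ updates of type $1$ in slot $s$, and more than $(2/3-\eta)N$ updates of type $0$ in slots $s$ and $s+1$.

Two consecutive non-failed slots would therefore carry more than $(4/3-3\eta)N>2R_d$ updates. By Lemma 4,
$$J^{\rm hard}(R_d)\ge\frac14,\qquad J^{\rm soft}(N/2)\le2\rho .$$
So among games with two types and stable plants, the cost ratio at $\alpha=1/2$ is unbounded for every bandwidth multiplier below $4/3$.

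## VII. Conclusion

We have compared hard and average bandwidth limits in linear-quadratic consensus games with common noise, for announced, noise-independent schedules and packets that bring their recipients fully up to date. In this setting a large population does not make the two limits equivalent. For small $\alpha$ and $\alpha\le\epsilon\le1$, matching the relaxed cost within a factor $1+\epsilon$ takes, in the worst case, $\Theta(\ln\ln(1/\alpha)+1/\epsilon)$ times the bandwidth.

The leading constant remains open. Our construction converts a given relaxed schedule and does not compute an optimal one. We have also not treated state-dependent scheduling, erasure channels, or type-dependent consensus weights, for which the game need not have a potential.
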